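# SIGN-CHANGING DAMPING FOR SPLIT COMMON FIXED POINT PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shehu's algorithm finds the minimum-norm solution of a demicontractive split common fixed point problem by means of positive damping coefficients $\alpha_n$. We allow both signs and determine exactly which real sequences $\alpha_n<1$ work for all problems satisfying his other hypotheses. The criterion involves least-squares approximation by sequences of bounded variation. We then take $\alpha_n=1/n\pm n^{-s}$, with independent fair signs and $s>1/2$. Each fixed problem is solved almost surely, but almost every choice of signs solves all problems if and only if $s\ge 3/4$. For nonexpansive mappings and a constant relaxation parameter, almost every choice solves all problems if $s>7/12$, and produces an unbounded orbit for some problem if $s<7/12$.

*2020 Mathematics Subject Classification.* 47H09, 47J25, 47J26, 60G42.

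*Key words and phrases.* Demicontractive mappings, split common fixed point problems, minimum-norm solution, total variation, random signs.

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces and $A:H_1\to H_2$ is a nonzero bounded linear operator. The split feasibility problem of Censor and Elfving [4] asks for a point of one convex set whose image under $A$ lies in another. Censor and Segal [5] replaced the sets by the fixed point sets of mappings $S:H_1\to H_1$ and $T:H_2\to H_2$:

$$\text{find } x\in\Omega:=F(S)\cap A^{-1}(F(T)). \tag{1.1}$$

**Definition 1.1.** Let $k\in[0,1)$. A mapping $T$ with $F(T)\neq\emptyset$ is *$k$-demicontractive* if
$$\|Tx-p\|^2\le\|x-p\|^2+k\|x-Tx\|^2\quad\text{for all } x \text{ and all } p\in F(T).$$
It is *quasi-nonexpansive* if this holds with $k=0$. We call $I-T$ *demiclosed at $0$* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.

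Moudafi [11] gave a weakly convergent method for (1.1) with demicontractive mappings. Shehu [15] obtained strong convergence from the scheme

$$y_n=x_n+\gamma A^*(T-I)Ax_n,\qquad x_{n+1}=(1-\alpha_n-\beta_n)y_n+\beta_nSy_n. \tag{1.2}$$

**Definition 1.2.** An *instance* consists of $H_1,H_2,A,S,T,\gamma,\{\beta_n\}$ and $x_1\in H_1$ such that $S$ and $T$ are $k_1$- and $k_2$-demicontractive, $I-S$ and $I-T$ are demiclosed at $0$, $\Omega\ne\emptyset$, and
$$0<\gamma\|A\|^2<1-k_2,\qquad 0<\liminf\beta_n\le\limsup\beta_n<1-k_1.$$
It is a *nonexpansive instance* if $S$ and $T$ are nonexpansive and $\beta_n$ is constant. A sequence $\{\alpha_n\}$ *solves* an instance if $\{x_n\}$ converges strongly to the minimum-norm point $x^*$ of the closed convex set $\Omega$.

By [15, Theorem 3.1], one has $x_n\to x^*$ when $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. That theorem also asks for $0<\beta_n<(1-k_1)(1-\alpha_n)$, which is automatic for large $n$. For related schemes see [1, 9, 10]. For coefficients in $[0,1]$, the necessity of the two limit conditions goes back to Halpern [7], and Suzuki [16] showed that they are necessary and sufficient for averaged nonexpansive mappings.

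In Halpern's setting, positivity of $\alpha_n$ keeps the iterates in a convex domain. In (1.2) the mappings are defined everywhere, and $\alpha_n$ is just the amount by which the two weights fall short of $1$. This suggests the following question.

*If the weights may sum to more than $1$ at some steps, which sequences $\{\alpha_n\}$ still produce the minimum-norm solution?*

Standard perturbation results, such as those in [8, 18], impose conditions on the norms of the errors, and so cannot use cancellation between steps. Stochastic results such as [2, 12] do use cancellation, but they fix the mapping before the noise is drawn. The closest work in spirit is that of Wang, Chong and Kulkarni [17], who characterize the noise sequences tolerated by stochastic approximation with a unique root. We know of no earlier treatment of the question above.

Theorem 3.1 answers it for all real sequences with $\alpha_n<1$. Besides analogues of Halpern's conditions, the accumulated damping must be asymptotically monotone, and it must be close in square sum to sequences of bounded variation. The last condition is governed by the functional of Rudin, Osher and Fatemi [14].

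Section 4 treats $\alpha_n=1/n\pm n^{-s}$ with random signs and $s>1/2$. The threshold for solving all instances is $s=3/4$. For nonexpansive instances it is $s=7/12$, where we leave the endpoint open. Thus signed damping separates two classes of mappings that admit the same positive damping sequences.

## 2. Preliminaries

We write $\Delta u_n=u_{n+1}-u_n$, and $\operatorname{Var}u=\sum|\Delta u_n|$ for a sequence on an integer interval. The letters $c,C$ denote positive constants that may change from line to line. Given an instance, put
$$Y=I+\gamma A^*(T-I)A,\qquad U_\beta=((1-\beta)I+\beta S)Y,$$
$$r(x)^2=\|(T-I)Ax\|^2+\|(S-I)Yx\|^2,\qquad r_n=r(x_n).$$
Then (1.2) reads $x_{n+1}=(1-\alpha_n)U_{\beta_n/(1-\alpha_n)}x_n$. The first two lemmas are standard; compare [11, 15].

**Lemma 2.1.** *For $p\in\Omega$ and $\beta$ in a fixed compact subset of $(0,1-k_1)$,*
$$\|Yx-p\|\le\|x-p\|,\qquad \|U_\beta x-p\|^2\le\|x-p\|^2-c\,r(x)^2,\qquad \|U_\beta x-x\|\le Cr(x).$$

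*Proof.* Demicontractivity means $2\langle x-Sx,x-p\rangle\ge(1-k_1)\|x-Sx\|^2$, and similarly for $T$. Expanding squares gives
$$\|Yx-p\|^2\le\|x-p\|^2-\gamma(1-k_2-\gamma\|A\|^2)\|(T-I)Ax\|^2,$$
$$\|U_\beta x-p\|^2\le\|Yx-p\|^2-\beta(1-k_1-\beta)\|(S-I)Yx\|^2.$$
The last assertion is the triangle inequality. □

**Lemma 2.2.** *Let $\{x_n\}$ be bounded, $v\in H_1$ and $\delta>0$. There is $\bar r>0$ such that $r_n<\bar r$ implies $\langle x_n,v\rangle\ge\inf_{p\in\Omega}\langle p,v\rangle-\delta$. In particular, for each $c>0$ and all large $n$,*
$$-\tfrac1n\langle x^*,x_n-x^*\rangle-cr_n^2\le\delta/n. \tag{2.1}$$

*Proof.* By demiclosedness, a bounded sequence along which $r$ tends to $0$ has all its weak cluster points in $\Omega$. This gives the first assertion. For (2.1), take $v=x^*$, use $\langle x^*,p-x^*\rangle\ge0$ on $\Omega$, and treat $r_n<\bar r$ and $r_n\ge\bar r$ separately. □

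For real numbers $\alpha_n<1$, set
$$\lambda_n=\prod_{i<n}(1-\alpha_i)^{-1},\qquad t_n=\log\lambda_n,$$
and consider the conditions

(a) $\alpha_n\to0$;

(b) $t_n\to\infty$;

(c) $\max_{i\le n}t_i-t_n\to0$.

When they hold, let $n_k=\min\{n:t_n\ge k\}$ and $I_k=[n_k,n_{k+1}]\cap\mathbb N$.

**Definition 2.3.** A family of real sequences $u$, one on each $I_k$, is *tame* if for every $\varepsilon>0$ there is $V$ with the following property: for all large $k$, some sequence $b$ on $I_k$ satisfies
$$\operatorname{Var}b\le V,\qquad \sum_{n\in I_k}(u_n-b_n)^2\le\varepsilon .$$

On $I_k$ put
$$\mu_n=\lambda_n/\lambda_{n_k},\qquad M_n=\max_{n_k\le i\le n}\mu_i,\qquad g_n=M_n-\mu_n .$$
By (a)–(c), we have $1/2\le\mu_n\le3$ for large $k$, and $\mu_{n_{k+1}}\to e$. Both $g_n$ and $\Delta M_n$ tend to $0$ uniformly on $I_k$, and $g_{n_{k+1}}=0$.

**Lemma 2.4.** *Under (a)–(c), if one of $t,\mu,g$ is tame, then all three are.*

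*Proof.* Tameness is preserved by composition with a Lipschitz function, and by addition of a family of uniformly bounded variation. Apply this to $\mu=\exp(t-t_{n_k})$, to the inverse relation, and to $g=M-\mu$. □

In Section 4 we consider, for each $N$, polynomially many random variables $X$ with associated bounds $B$. We write $X\prec B$, or $X=O_\prec(B)$, if almost surely, for every $\varepsilon>0$, all of them satisfy $|X|\le N^\varepsilon B$ once $N$ is large. We use the same notation for deterministic consequences of such bounds. By Markov's inequality and the Borel–Cantelli lemma, $X\prec B$ holds if $\|X\|_{L^\nu}\le C_\nu B$ for all finite $\nu$.

**Lemma 2.5.** *Martingale differences $d_i$ in a Hilbert space satisfy*
$$\Big\|\sum d_i\Big\|_{L^\nu}\le C_\nu\Big(\sum\|d_i\|_{L^\nu}^2\Big)^{1/2}\qquad(2\le\nu<\infty).$$
*Hence, if real martingale differences $a_i$ satisfy $\|a_i\|_{L^\nu}\le C_\nu\sigma$ for all $\nu$, then for deterministic coefficients*
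$$\sum h_ia_i\prec\sigma\Big(\sum|h_i|^2\Big)^{1/2},\qquad \sum_{i\ne j}Q_{ij}a_ia_j\prec\sigma^2\Big(\sum Q_{ij}^2\Big)^{1/2}.$$

*Proof.* The first assertion follows from Burkholder's square function inequality [3] and Minkowski's inequality. Apply it once for the linear form. For the quadratic form apply it twice, together with Hölder's inequality. □

## 3. Main results

**Theorem 3.1.** *For a real sequence with $\alpha_n<1$ for all $n$, the following are equivalent.*

(i) *It solves every instance.*

(ii) *It solves every instance with $H_1=H_2=\mathbb R^4$, $A=S=I$, $\gamma=1/2$ and $T$ continuous and quasi-nonexpansive.*

(iii) *Conditions (a), (b), (c) hold, and $\{t_n\}$ is tame.*

*Proof.* Clearly (i) implies (ii).

**Part 1: (iii) implies (i).** Let $k$ be large and put $z_n=\mu_nx_n$ on $I_k$. Constants are independent of $k$. Multiplying the main inequality of Lemma 2.1 by $\mu_n^2$ gives, for $p\in\Omega$ and $n_k\le n<n_{k+1}$,
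$$\|z_{n+1}\|^2-\|z_n\|^2+c\big(\|\Delta z_n\|^2+r_n^2\big)\le2\mu_n\langle\Delta z_n,p\rangle. \tag{3.1}$$

*Step 1: a priori bounds.* Choose $b$ with $\operatorname{Var}b\le C$ and $\sum(\mu_n-b_n)^2\le1$. After truncation, $1/2\le b_n\le3$. Young's inequality applied to $2(\mu_n-b_n)\langle\Delta z_n,p\rangle$ turns (3.1) into
$$\|z_{n+1}-b_np\|^2+c\big(\|\Delta z_n\|^2+r_n^2\big)\le\|z_n-b_np\|^2+f_n, \tag{3.2}$$
where $f_n\ge0$ and $\sum f_n\le C$.

Put $D_n(p)=\|z_n-b_np\|^2$. The quantity $(D_n(p)+\sum_{i\ge n}f_i)^{1/2}$ increases by at most $\|p\||\Delta b_n|$ at step $n$. Hence $\|z_n\|\le\|x_{n_k}\|+C$ on $I_k$. Since $\mu_{n_{k+1}}\ge2$, the sequence $\{x_n\}$ is bounded.

Now (3.2) gives $\Delta D_n(p)+c(\|\Delta z_n\|^2+r_n^2)\le f_n+C|\Delta b_n|$. Therefore $\operatorname{Var}D(p)\le C$ and
$$\sum_{n_k\le n<n_{k+1}}\big(\|\Delta z_n\|^2+r_n^2\big)\le C. \tag{3.3}$$
Since $D_n(p)-D_n(p')=-2b_n\langle z_n,p-p'\rangle+b_n^2(\|p\|^2-\|p'\|^2)$, we also obtain
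$$\operatorname{Var}\langle z,u\rangle\le C_u\qquad\text{for each }u\in\operatorname{span}(\Omega-\Omega). \tag{3.4}$$

*Step 2: the oscillation is negligible.* Let $h_n=\langle z_n,x^*\rangle$. We claim that
$$\max_{m\in I_k}\Big|\sum_{n_k\le n<m}g_n\Delta h_n\Big|\to0. \tag{3.5}$$
Fix $\varepsilon>0$. Choose $b'$ with $\operatorname{Var}b'\le V$, $\sum(g_n-b'_n)^2\le\varepsilon^2$ and, after truncation, $0\le b'_n\le\max g$. By (3.3), replacing $g$ by $b'$ changes the sums in (3.5) by at most $C\varepsilon$.

Put $\delta=\varepsilon/(V+1)$ and write $x^*=u+v+u'$, where $u\in\operatorname{span}(\Omega-\Omega)$, $v\perp\Omega-\Omega$ and $\|u'\|\le\delta$. Lemma 2.2 for $\pm v$ and (3.3) show that $|\langle x_n-x^*,v\rangle|\le\delta$ for all but $C_\delta$ indices of $I_k$. Moreover,
$$\langle z_n,v\rangle=(M_n-g_n)\langle x^*,v\rangle+\mu_n\langle x_n-x^*,v\rangle .$$
Together with (3.4), this yields $h=h'+h''$ with $\operatorname{Var}h'\le C_\delta$ and $|h''_n|\le C\delta$, for large $k$.

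The sums of $b'_n\Delta h'_n$ are bounded by $C_\delta\max g\to0$. By summation by parts, the sums of $b'_n\Delta h''_n$ are bounded by $C\delta(V+2\max g)\le C\varepsilon$. This proves (3.5).

*Step 3: contraction.* Put $E_n=\|z_n-M_nx^*\|^2$. From (3.1) with $p=x^*$,
$$E_{n+1}\le E_n-2g_n\Delta h_n-2\Delta M_n\langle z_{n+1}-M_{n+1}x^*,x^*\rangle .$$
The numbers
$$\langle z_n-M_nx^*,x^*\rangle=\mu_n\langle x_n-x^*,x^*\rangle-g_n\|x^*\|^2$$
are bounded. For each $\delta>0$ and large $k$, Lemma 2.2 and (3.3) show that all but $C_\delta$ of them exceed $-\delta$. Also $\Delta M_n\ge0$, $\sum\Delta M_n\le2$ and $\max\Delta M_n\to0$. Using (3.5), we get $E_n\le E_{n_k}+o(1)$, and hence
$$\mu_n\|x_n-x^*\|\le\|x_{n_k}-x^*\|+o(1)$$
uniformly on $I_k$. Taking $n=n_{k+1}$ shows that $x_{n_k}\to x^*$. The same inequality then gives $x_n\to x^*$.

**Part 2: (ii) implies (iii).** For the instances in (ii), the scheme is
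$$x_{n+1}=(1-\alpha_n)Ux_n,\qquad U=(I+T)/2. \tag{3.6}$$
Any metric projection may serve as $U$. Fix a unit vector $p$. The projection onto $\{p\}$ forces (a), and $U=I$ forces (b). For the projection onto $\{x:\langle x,p\rangle\ge1\}$, the sequence $\lambda_n\langle x_n,p\rangle$ is nondecreasing and $\langle x_n,p\rangle\to1$. This forces (c).

Suppose that $t$ is not tame. By Lemma 2.4, there is $\varepsilon\in(0,1)$ such that for every $\delta>0$, infinitely many $k$ have the property
$$\operatorname{Var}b\le1/\delta\ \Longrightarrow\ \sum_{I_k}(g_n-b_n)^2>\varepsilon. \tag{3.7}$$

*Step 1: a test sequence.* We use the dual of total variation approximation; compare [6]. Take $k$ satisfying (3.7), so large that $g_n,\Delta M_n\le\delta$. Among sequences on $I_k$ with $|\xi_n|\le\delta$, let $\xi$ maximize
$$\Phi=\sum_{n_k\le n<n_{k+1}}\varphi_n,\qquad \varphi_n=-g_n\Delta\xi_n-9(\Delta\xi_n)^2 .$$
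Put $b_n=g_n+18\Delta\xi_n$ for $n<n_{k+1}$, and $b_{n_{k+1}}=0$. By first-order optimality, $\xi$ also maximizes $\xi'\mapsto-\sum b_n\Delta\xi'_n$ on the same cube. Summation by parts shows that this maximum is at least $\delta\operatorname{Var}b$. Thus
$$\Phi=-\sum b_n\Delta\xi_n+9\sum(\Delta\xi_n)^2\ge\delta\operatorname{Var}b+\frac1{36}\sum(g_n-b_n)^2\ge\frac\varepsilon{36}. \tag{3.8}$$
For $i<j$ in $I_k$, compare $\xi$ with the sequence obtained by replacing $\xi_n$ by $\xi_i$ for $i<n<j$. This gives
$$\sum_{i\le n<j}\varphi_n\ge-38\delta^2. \tag{3.9}$$

*Step 2: an orbit.* Let $\Omega=\{(1,0,w):0\le w\le1\}$. We construct $z_n=(u_n,v_n,w_n)$, with $z_1=0$, such that
$$\Delta w_n\ge0,\qquad(\lambda_n-u_{n+1})\Delta u_n-v_{n+1}\Delta v_n-w_{n+1}\Delta w_n\ge0. \tag{3.10}$$
The default step is $z_{n+1}=(\lambda_n,0,w_n)$, which satisfies (3.10). We interrupt the default steps by bursts. In a burst, $u$ draws energy from the oscillation of $\lambda$, $v$ stores it, and $w$ receives the surplus.

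Fix a small $\ell>0$, put $\delta=\ell/100$, and take $k$ as in Step 1 and sufficiently large. Since (3.10) is homogeneous, we describe the burst after dividing $z$ and $\lambda$ by $\lambda_{n_k}$. Thus $\lambda_n$ becomes $\mu_n$, also for $n<n_k$.

Let $m$ be the first index with $\mu_m\ge1-2\ell$. Use default steps up to $z_{m+1}=(\mu_m,0,w)$, and keep $z$ constant up to index $n_k-1$. Then add $(\mu_{n_k-1}-\mu_m)/2$ to both $u$ and $v$. All these steps satisfy (3.10) with equality, and
$$z_{n_k}=(1-\ell,\ell,0)+o(1)\qquad(k\to\infty).$$

Put $L=1-u_{n_k}+\xi_{n_k}$, so that $|L-\ell|\le2\delta$. On $I_k$ define
$$u_n=M_n-L+\xi_n,\qquad G_n=\varphi_n+\Delta\big(L\xi-\xi^2/2\big)_n .$$
Then $|G_n|\le2\ell|\Delta\xi_n|$. By (3.9), every sum of consecutive $G_n$ is at least $-3\ell\delta$. Since $L\ge5\delta$,
$$\begin{aligned}(\mu_n-u_{n+1})\Delta u_n&=(L-g_n-\Delta M_n-\xi_{n+1})(\Delta M_n+\Delta\xi_n)\\&\ge(L-g_n-\xi_{n+1})\Delta\xi_n=G_n+\tfrac{17}2(\Delta\xi_n)^2 .\end{aligned}$$
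Starting from $R_{n_k}=0$, set
$$R_{n+1}=\min\{0,R_n+G_n\},\qquad J_n=G_n-\Delta R_n\ge0,$$
$$v_n=(v_{n_k}^2+2R_n)^{1/2},\qquad w_{n+1}=\min\{w_n^2+J_n,\tfrac14\}^{1/2}.$$
Each $R_n$ is zero or a sum of consecutive $G_i$, so $\ell/2\le v_n\le2\ell$. As $|\Delta R_n|\le|G_n|$, it follows that $|\Delta v_n|\le4|\Delta\xi_n|$. Hence
$$v_{n+1}\Delta v_n=\Delta R_n+\tfrac12(\Delta v_n)^2\le\Delta R_n+8(\Delta\xi_n)^2,\qquad w_{n+1}\Delta w_n\le J_n .$$
This proves (3.10) on $I_k$.

By (3.8), $\sum J_n\ge\sum G_n\ge\varepsilon/36-3\ell\delta\ge\varepsilon/49$ for small $\ell$. The burst therefore ends with $w_n/\mu_n\ge\sqrt\varepsilon/21$. Throughout the burst, $z_n/\mu_n$ is within $C\ell$ of $\Omega$. By (c), the inequality $w_n\le\mu_n$ persists afterwards.

Perform successive bursts with $\ell\to0$, and undo the normalizations. Then
$$\operatorname{dist}(z_n/\lambda_n,\Omega)\to0,\qquad\limsup w_n/\lambda_n>0 .$$

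*Step 3: a mapping.* Embed $\Omega$ in $\mathbb R^3\times\{0\}$. Append to $z_n$ a strictly decreasing fourth coordinate $\zeta_n>0$, chosen so that the numbers $\zeta_n/\lambda_n$ are distinct. The points $x_n=z_n/\lambda_n$ are distinct, lie outside $\Omega$, and accumulate only in $\Omega$. By (3.10) and $-\zeta_{n+1}\Delta\zeta_n>0$, the vector $d_n=\Delta z_n/\lambda_n$ satisfies
$$\langle d,p-x\rangle>\|d\|^2\quad\text{for all }p\in\Omega \tag{3.11}$$
at $x=x_n$.

Choose disjoint closed balls about the $x_n$, missing $\Omega$ and with radii tending to $0$, on which $d_n$ still satisfies (3.11). The field $d(x)=(P_\Omega x-x)/2$ satisfies (3.11) everywhere outside $\Omega$. In the $n$th ball, replace it by a continuous convex combination with $d_n$ that equals $d_n$ at the centre and is unchanged on the boundary.

Condition (3.11) is convex in $d$, so it is preserved. It gives $0<\|d(x)\|\le\operatorname{dist}(x,\Omega)$ outside $\Omega$. Hence $T=I+2d$ is continuous and quasi-nonexpansive, with $F(T)=\Omega$. The sequence $\{x_n\}$ satisfies (3.6) and does not converge to $x^*=(1,0,0,0)$. This contradicts (ii). □

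**Corollary 3.2.** *Let $0<s<1$, let $\alpha_n<1$ for all $n$, and let $\alpha_n=1/n+(-1)^nn^{-s}$ for large $n$. Then $\{\alpha_n\}$ solves every instance if and only if $s>1/2$.*

*Proof.* If $s>1/2$, then $t_n=b_n+O(n^{-s})$ with $\Delta b_n=1/n+O(n^{-2s})$. Condition (iii) follows.

Conversely, assume (iii), and let $X_k=\sum_{n_k\le n<n_{k+1}}(\Delta t_n)^2$. Writing one factor as $\Delta b+\Delta(t-b)$ gives
$$X_k\le V\max_{I_k}|\Delta t_n|+2\sqrt{\varepsilon X_k}.$$
Hence $X_k\to0$. It follows that $\sum_{I_k}\alpha_n\to1$, so $n_{k+1}/n_k\to e$. Then $X_k\ge cn_k^{1-2s}$, which forces $s>1/2$. □

## 4. Applications

Let $s>1/2$, and let $\eta_n$ be independent fair signs. Throughout this section,
$$e_n=\eta_nn^{-s},\qquad\alpha_n=1/n+e_n\qquad(n\ge3), \tag{4.1}$$
and $\alpha_n=e_n=0$ for $n=1,2$. We write $\sigma=N^{-s}$.

Almost surely $\sum e_n$ converges, and hence so does $t_n-\log n$. Thus (a)–(c) hold and $n_{k+1}/n_k\to e$.

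### 4.1. A single instance

We first record what the usual stochastic argument gives.

**Theorem 4.1.** *For every $s>1/2$, each fixed instance is almost surely solved by (4.1).*

*Proof.* Write $x_{n+1}=\bar x_n-e_ny_n$, where $\bar x_n$ is the update with coefficient $1/n$. Let $\phi$ be the squared distance to the ball with centre $x^*$ and radius $\|x^*\|$. It is convex, vanishes at $0$, and has a $2$-Lipschitz gradient. By Lemma 2.1, $\phi(\bar x_n)\le\phi(x_n)$ for large $n$, and so
$$\mathbb E[1+\phi(x_{n+1})\mid\eta_i,\ i<n]\le(1+Cn^{-2s})(1+\phi(x_n)).$$
Supermartingale convergence, as in [13], shows that $\{x_n\}$ is almost surely bounded.

Let $m_n=\|x_{n+1}-x^*\|^2-\|\bar x_n-x^*\|^2$. This is the sum of $e_n^2\|y_n\|^2$ and a martingale difference with almost surely summable conditional variances. So $\sum m_n$ converges almost surely. By Lemma 2.1 and (2.1), for each $\delta>0$ and large $n$,
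$$\|x_{n+1}-x^*\|^2\le(1-1/n)\|x_n-x^*\|^2+\delta/n+m_n .$$
Multiply by $n$, sum, and use Kronecker's lemma. This gives $\limsup\|x_n-x^*\|^2\le\delta$. □

### 4.2. All demicontractive instances

**Theorem 4.2.** *If $s\ge3/4$, then almost surely (4.1) solves every instance. If $1/2<s<3/4$, then almost surely it fails on an instance of the kind in Theorem 3.1(ii).*

*Proof.* Put $E_n=\sum_{i<n}e_i$. The variation of $t-E$ on $I_k$ is bounded, so we must decide whether $E$ is tame. For large $k$ and $N=n_k$, the interval $I_k$ contains $[N,2N]$ and lies in $[N,3N]$.

Let $s\ge3/4$, and fix a rational $\theta\in(0,1)$. Cover $[N,3N]$ by consecutive segments of length $L=\lceil\theta\sqrt N\rceil$. On each segment, let $b$ equal the value of $E$ at the left end. Then $\operatorname{Var}b$ and $\sum(E_n-b_n)^2$ are sums of $O(N/L)$ independent terms, with $L^\nu$ norms $O(\sigma\sqrt L)$ and $O(\sigma^2L^2)$ respectively. Their means are at most $C\theta^{-1/2}$ and $C\theta$. By Lemma 2.5, both differ from their means by $O_\prec(N^{-1/4})$. Hence $E$ is almost surely tame.

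Let $s<3/4$, and put $L=\lfloor\sqrt N\rfloor$. Place $\lfloor N/2L\rfloor$ adjacent tent functions $\psi_j$ of height $1$ and base $2L$ in $[N,2N]$. Set
$$\xi=\sum_j\operatorname{sign}\Big(\sum_ne_n\psi_j(n)\Big)\psi_j .$$
Then $|\xi_n|\le1$ and $\sum(\Delta\xi_n)^2\le C$. By Khintchine's inequality, $\sum\xi_ne_n$ has mean at least $cN^{3/4-s}$. It differs from its mean by $O_\prec(N^{1/2-s})$, so it tends to infinity almost surely. On the other hand, for any $b$ on $I_k$, summation by parts gives
$$\sum\xi_ne_n\le\operatorname{Var}b+C\Big(\sum(E_n-b_n)^2\Big)^{1/2}.$$
Thus $E$ is not tame. □

### 4.3. All nonexpansive instances

**Theorem 4.3.**

(i) *If $s>7/12$, then almost surely (4.1) solves every nonexpansive instance.*

(ii) *If $1/2<s<7/12$, then almost surely there is a nonexpansive instance with $H_1=H_2=\ell^2$, $A=S=I$ and $\gamma=1/2$ for which $\{x_n\}$ is unbounded.*

Put $\kappa_n=\prod_{i<n}(1+e_i)$ and $a_n=\Delta\kappa_n=\kappa_ne_n$. The martingale $\kappa_n$ is bounded in every $L^\nu$ and almost surely has a positive limit. Hence Lemma 2.5 applies to the $a_n$ with $n\ge N$. The proof of (i) rests on the following estimate, which uses van der Corput's method of averaging over shifts.

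**Lemma 4.4.** *Let $N<m\le2N$, and replace $a_i$ by $0$ outside $[N,m)$. Let $p$ and $v_i$ $(i\in\mathbb Z)$ be vectors in a Hilbert space, with $v_i=0$ outside $[N,m]$, and put*
$$R_{ij}=\langle v_{i+1},v_{j+1}\rangle-\langle v_i,v_j\rangle+a_i\langle p,v_j\rangle+a_j\langle p,v_i\rangle .$$
*Suppose that $\|p\|,\|v_i\|\le B$, that $\sum\|\Delta v_i\|^2\le B^2$, and that $R_{ij}\ge-d_i-d_j$ with $d_i\ge0$ and $\sum d_i\le B^2$. Then*
$$\Big\|\sum a_iv_i\Big\|\prec\sigma N^{7/12}B,$$
*uniformly over all such data, which may depend on the signs.*

*Proof.* By homogeneity take $B=1$. All probabilistic estimates below concern the $a_i$ alone. Lemma 2.5 on a grid of mesh $N^{-2}$, with the trivial bound on the derivative, gives
$$\sup_\omega\Big|\sum_ja_je^{\mathrm ij\omega}\Big|\prec\sigma\sqrt N. \tag{4.2}$$

Let $X_h=\sum_ia_iv_{i+h}$. By Parseval's identity, $\sum_h\|X_h\|^2\prec\sigma^2N^2\le N$. Telescoping gives $\sum_iR_{i,i+h}=\langle p,X_h+X_{-h}\rangle$. Hence $\sum_i|R_{i,i+h}|\le4+\|X_h\|+\|X_{-h}\|$, and
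$$\sum_{|i-j|\le H}|R_{ij}|\prec\sqrt{HN}\qquad(1\le H\le2N). \tag{4.3}$$
The choice $H=2N$ includes all nonzero entries.

Let $L_0$ be the largest power of $2$ not exceeding $\sqrt N$, and let $u_L=L^{-1}\mathbf 1_{[0,L)}$. For $L=1,2,4,\dots,L_0/2$ put $f_L=u_L-u_{2L}$, and put $f_{L_0}=u_{L_0}$. Then $a=\sum_Lf_L*a$. Fix $L$ and set
$$c=f_L*a,\qquad Z_k=\sum_ic_{i-k}v_i,\qquad \tau=\lceil L^{5/3}\rceil .$$
There are $O(\log N)$ values of $L$, so it suffices to prove $\|Z_0\|^2\prec\sigma^2N^{7/6}$.

The sequence $j\mapsto\sum_if_L(i)v_{i+j}$ has $\ell^2$ norm at most $CL$. For $L<L_0$ this follows by summation by parts, since $f_L$ has sum zero. For $L=L_0$ it follows from $\sum\|v_i\|^2\le N+1$. By (4.2),
$$\sum_k\|Z_k\|^2\prec\sigma^2NL^2. \tag{4.4}$$

Put $h_k=\sum_ic_{i-k}a_i$. The definition of $R$ gives
$$\|Z_{k+1}\|^2-\|Z_k\|^2=\sum_{i,j}c_{i-k}c_{j-k}R_{ij}-2h_k\langle p,Z_k\rangle .$$
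Sum this over $0\le k<\tau$ with weights $1-k/\tau$. Writing $m_{ij}=\sum_{0\le k<\tau}(1-k/\tau)c_{i-k}c_{j-k}$, we obtain
$$\|Z_0\|^2\le\frac1\tau\sum_k\|Z_k\|^2+\sum_{i,j}|m_{ij}R_{ij}|+2\sum_{0\le k<\tau}|h_k|\|Z_k\|. \tag{4.5}$$
By (4.4), the first term is $O_\prec(\sigma^2NL^{1/3})$.

As a quadratic form in $a$, each $m_{ij}$ has $O(\tau L)$ nonzero coefficients, of size $O(1/L)$. Only $O(\tau)$ of them are diagonal, and none is diagonal unless $|i-j|<2L$. Therefore
$$m_{ij}\prec\sigma^2\big(\sqrt{\tau/L}+(\tau/L)\mathbf 1_{|i-j|<2L}\big).$$
By (4.3), the second term in (4.5) is $O_\prec\big(\sigma^2(NL^{1/3}+N^{1/2}L^{7/6})\big)$.

Similarly, $h_0\prec\sigma^2N/L$. For $k\ge1$ the form $h_k$ has no diagonal part, so $h_k\prec\sigma^2\sqrt{N/L}$. By the Cauchy–Schwarz inequality and (4.4), the third term is $O_\prec\big(\sigma^3(N^{3/2}+NL^{4/3})\big)$.

Since $L\le\sqrt N$ and $\sigma\le N^{-1/2}$, all three terms are $O_\prec(\sigma^2N^{7/6})$. □

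*Proof of Theorem 4.3(i).* By Theorem 4.2 we may assume $s<3/4$. Fix signs for which Lemma 4.4 holds and $\kappa_n$ has a positive limit. Then take any nonexpansive instance. Constants may depend on the signs and on the instance.

The computation in Lemma 2.1, applied to differences, shows that $U=U_\beta$ is nonexpansive. Put $p=x^*$ and
$$v_n=\kappa_n(x_n-p),\qquad\tilde v_n=\kappa_n(Ux_n-p),\qquad D_n=\|x_n-p\|^2-\|Ux_n-p\|^2 .$$
Then $D_n\ge cr_n^2$ and $\|\tilde v_n-v_n\|\le Cr_n$. For large $N$ let
$$\rho=1+\max_{N\le n\le2N}\|v_n\|,\qquad Z=\max_{N<m\le2N}\Big\|\sum_{N\le i<m}a_iv_i\Big\| .$$
Since $x_{n+1}=(1-\alpha_n)Ux_n+\alpha_n(Ux_n-y_n)$, we have for $N\le n<2N$
$$v_{n+1}=(1-1/n)\tilde v_n-(\kappa_n/n+a_n)p+O(\sigma^2\rho+\sigma r_n). \tag{4.6}$$
Square this and absorb $\sigma\rho r_n$ by Young's inequality:
$$\|v_{n+1}\|^2\le(1-1/n)^2\|v_n\|^2-2(\kappa_n/n+a_n)\langle p,v_n\rangle-cD_n+C\sigma^2\rho^2. \tag{4.7}$$
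Summing gives $\sum D_n\le C(\rho^2+Z)$. By (4.6), the same bound holds for $\sum\|\Delta v_n\|^2$.

Nonexpansiveness and polarization give
$$\langle\tilde v_i,\tilde v_j\rangle-\langle v_i,v_j\rangle\ge-\tfrac12\kappa_i\kappa_j(D_i+D_j).$$
Truncate $v$ and $a$ as in Lemma 4.4. By (4.6),
$$R_{ij}\ge-C(D_i+D_j+\rho^2/N)\qquad(N\le i,j<m).$$
Every other nonzero entry has an index in $\{N-1,m\}$ and is $O(\rho^2)$. So Lemma 4.4 applies with $B^2=C(\rho^2+Z)$. As $s>7/12$, it yields $Z=o(\rho)$.

For a suitable constant $K$, Young's inequality reduces (4.7) to
$$\|v_{n+1}\|^2\le(1-1/n)\|v_n\|^2+K/n-2a_n\langle p,v_n\rangle+C\sigma^2\rho^2 .$$
Multiply by $n$ and sum, using summation by parts for the terms containing $a_n$. Since $N\sigma^2\to0$,
$$\|v_m\|^2\le\frac{N-1}{m-1}\|v_N\|^2+K+o(\rho^2)\qquad(N\le m\le2N). \tag{4.8}$$
Hence $\rho^2\le C(1+\|v_N\|^2)$ and $\|v_{2N}\|^2\le(\frac12+o(1))\|v_N\|^2+C$. Taking $N=2^j$ shows that $\{x_n\}$ is bounded.

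We may now apply (2.1) in (4.7). It shows that (4.8) holds with any fixed $K>0$ once $N$ is large. Therefore $v_n\to0$. □

*Proof of Theorem 4.3(ii).* For each large $N$ we build a growing orbit from a moving average of past signs and one of future signs. A direct sum then combines these examples. Put
$$\theta=\tfrac13\min\{s-\tfrac12,\tfrac7{12}-s\},\qquad L=N^{1/2},\qquad\tau=N^{5/6},\qquad\chi=N^{-1/6},\qquad\Gamma=N^{1/6-\theta},$$
$$N'=N+\lfloor N^{1-\theta}\rfloor,\qquad q=1-1/\tau,\qquad g=1+1/N,\qquad\Theta=(1-q^2)^{-1}.$$
Note that $\tau/2\le\Theta\le\tau$ and $\sqrt{L\tau}=\chi\tau$.

*Step 1: the moving averages.* Let $H$ be complex $L^2[-1/L,1/L]$ with normalized measure, regarded as a real Hilbert space. Let $p=1$, and let $W$ be multiplication by $e^{\mathrm i\omega}$. Then $W$ is unitary, $\|W-I\|\le1/L$, and
$$\langle W^hp,p\rangle=\frac{\sin(h/L)}{h/L},\qquad\Big\|\sum c_kW^kp\Big\|^2\le\pi L\sum c_k^2. \tag{4.9}$$
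Extend the signs independently to all integer indices, which is harmless by Fubini's theorem. Define
$$P_n=\sum_{k\ge0}q^k\eta_{n-1-k}W^kp,\qquad F_n=\sum_{k\ge0}q^k\eta_{n+k}W^{-k-1}p .$$
Then $P_{n+1}=qWP_n+\eta_np$ and $qF_{n+1}=WF_n-\eta_np$.

For $N\le n\le N'$, put $\mu_n=\lambda_n/\lambda_N$, and define $\delta_n$ and $Q_n$ by
$$\Delta\mu_n=\sigma g^{n+1-N}(1+\delta_n)\eta_n,\qquad Q_N=0,\qquad Q_{n+1}=qWQ_n+\delta_n\eta_np .$$
We claim that almost surely, uniformly in $N\le n<m\le N'$ and $a,b\in\mathbb R$,
$$\|aF_n+bF_m\|\le(1+o(1/\Gamma))\|aP_n+bP_m\|, \tag{4.10}$$
$$\|aQ_n+bQ_m\|\le o(1)\|aP_n+bP_m\|. \tag{4.11}$$

*Step 2: proof of (4.10).* Let $h=m-n$, $w=\min\{1,h/L\}$ and $u=|a+b|+w(|a|+|b|)$. Put
$$K=\sum_{n\le i<m}q^{m-1-i}\eta_iW^{m-1-i}p,\qquad K'=\sum_{n\le i<m}q^{i-n}\eta_iW^{n-1-i}p,$$
$$M=aI+bq^hW^h,\qquad M'=bI+aq^hW^{-h}.$$
Then $aP_n+bP_m=MP_n+bK$ and $aF_n+bF_m=M'F_m+aK'$.

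By (4.9), the linear map taking the signs to $P_n$ has operator norm at most $\sqrt{\pi L}$, and its Hilbert–Schmidt norm is $\sqrt\Theta$. For deterministic multiplication operators $M_1,M_2$, Lemma 2.5 therefore gives
$$\langle M_1P_n,M_2P_n\rangle=\Theta\langle M_1p,M_2p\rangle+O_\prec(\chi\tau\|M_1\|\|M_2\|).$$
Conditioning on $K$, which is independent of $P_n$, also gives
$$\langle M_1P_n,K\rangle\prec\sqrt L\,\|M_1\|\|K\|.$$
The same statements hold for $F_m$ and $K'$.

Apply them to $I$ and $q^hW^{\pm h}-I$; the latter have norm at most $2w$. Define
$$\Lambda=\Theta\|Mp\|^2+b^2\|K\|^2,\qquad\Lambda'=\Theta\|M'p\|^2+a^2\|K'\|^2 .$$
By bilinearity we obtain, for all $a,b$ at once,
$$\begin{aligned}\|aP_n+bP_m\|^2&=\Lambda+O_\prec(\chi(\tau u^2+\Lambda)),\\ \|aF_n+bF_m\|^2&=\Lambda'+O_\prec(\chi(\tau u^2+\Lambda')).\end{aligned} \tag{4.12}$$

Next,
$$\|K\|^2-\Theta(1-q^{2h})\prec w\chi\tau,\qquad\|K\|^2-\|K'\|^2\prec w^2\chi\tau. \tag{4.13}$$
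Indeed, both expressions are quadratic forms in the signs with zero diagonal. Their Hilbert–Schmidt norms are $O(\chi\tau)$ by (4.9). For $h\le L$, entrywise estimates give the better bounds $O(h)$ and $O(h^2/\tau)$. These imply (4.13).

Since $|a^2-b^2|\le u^2/w$ and $a^2\le u^2/w^2$, it follows that
$$\Lambda-\Lambda'=(a^2-b^2)\big(\Theta(1-q^{2h})-\|K\|^2\big)+a^2\big(\|K\|^2-\|K'\|^2\big)\prec\chi\tau u^2 .$$

Finally, (4.9) gives
$$\|Mp\|^2\ge c\big((a+bq^h)^2+w^2(a^2+b^2q^{2h})\big).$$
If $h\le\tau$, then $q^h\ge1/4$ and $1-q^h\le w$, so $\|Mp\|^2\ge cu^2$. If $h>\tau$, then $\|Mp\|^2\ge ca^2$, and $\|K\|^2\ge c\tau$ by (4.13). In both cases
$$\Lambda\ge c(\tau u^2+b^2\|K\|^2). \tag{4.14}$$
Both squared norms in (4.12) therefore equal $\Lambda(1+O_\prec(\chi))$. As $1/\Gamma=\chi N^\theta$, this proves (4.10).

*Step 3: proof of (4.11).* We have $\log\mu_i=\sum_{N\le j<i}e_j+O(N^{-\theta})$, and the random sum is subgaussian with variance at most $N^{-2\theta}$. Hence
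$$\delta'_i=\mu_i(i/N)^{-s}g^{N-i-1}-1$$
has $L^\nu$ norm $O(N^{-\theta})$ for each $\nu$. It depends only on the signs preceding $\eta_i$. Almost surely $\mu_i\le2$ for large $N$, and then
$$\delta_i-\delta'_i=O(N^{-5/12}),\qquad\Delta\delta'_i=O(N^{-1/2}).$$

Let $K''$ be the sum defining $K$, with $\delta_i\eta_i$ in place of $\eta_i$. We show that
$$\|K''\|\prec N^{-\theta}(\|K\|+w\sqrt\tau). \tag{4.15}$$
If $h<N^{1/6}$, then $K''=\delta'_nK+O(hN^{-1/3})$. Since $w\sqrt\tau=hN^{-1/12}$, this gives (4.15).

If $h\ge N^{1/6}$, Lemma 2.5 bounds the contribution of $\delta'$ by $O_\prec(N^{-\theta}\sqrt{\min\{h,\tau\}})$, and $\sqrt{\min\{h,\tau\}}\le w\sqrt\tau$. By (4.9) and the triangle inequality, the contribution of $\delta-\delta'$ is at most
$$CN^{-5/12}\min\{h,\sqrt{L\tau}\}\le CN^{-1/6}w\sqrt\tau .$$
This proves (4.15).

Applied to the pair $(N,n)$, (4.15) gives $\|Q_n\|\prec N^{-\theta}\sqrt\tau$. Since $aQ_n+bQ_m=MQ_n+bK''$ and $\|M\|\le2u$, (4.11) follows from (4.14).

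*Step 4: a growing orbit.* Put $P'_n=(\Gamma+1)P_n+Q_n$, $F'_n=\Gamma F_n$ and $c_n=\sigma g^{n-N}/\mu_n$. For $N\le n\le N'$ define
$$x_n=p-c_n(P'_n+qF'_n),\qquad Ux_n=p-gc_nW(qP'_n+F'_n),\qquad Up=p .$$
The recursions in Step 1 give $\mu_{n+1}x_{n+1}=\mu_nUx_n$ for $n<N'$, which is (3.6).

The difference of two prescribed points, and the difference of their images, have the form
$$X=P+qF,\qquad X'=gW(qP+F),$$
where $P=aP'_n+bP'_m$ and $F=aF'_n+bF'_m$. By (4.10) and (4.11), $\|P\|^2-\|F\|^2\ge c\|P\|^2/\Gamma$. Thus
$$\|P+qF\|^2-\|qP+F\|^2=(1-q^2)(\|P\|^2-\|F\|^2)\ge cN^{\theta-1}\|P\|^2 .$$
Both $\|X'\|^2-\|qP+F\|^2$ and $\|X-X'\|^2$ are $O(\|P\|^2/N)$. Consequently, for large $N$,
$$\|X'\|^2+\|X-X'\|^2\le\|X\|^2 .$$
So $U$ is well defined and $2U-I$ is nonexpansive on the prescribed points. By Kirszbraun's theorem, $2U-I$ extends to a nonexpansive mapping of $H$. We extend $U$ accordingly.

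Step 2 shows that $\|P_n\|^2$ and $\|F_n\|^2$ equal $\Theta(1+O_\prec(\chi))$. By independence and (4.9), $\langle P_n,F_n\rangle\prec\chi\tau$. Hence
$$\mu_n\|x_n-p\|=\sigma g^{n-N}\Gamma\sqrt{\Theta(1+q^2)}\,\big(1+O(1/\Gamma)\big).$$
Since $g^{N'-N}-1\ge cN^{-\theta}$ and $1/\Gamma=o(N^{-\theta})$,
$$\mu_{N'}\|x_{N'}-p\|-\|x_N-p\|\ge cN^{7/12-s-2\theta}\ge cN^\theta. \tag{4.16}$$

*Step 5: a single mapping.* Let $\{x'_n\}$ be the orbit of (3.6) for this $U$, starting from $x'_1=0$. Since $U$ is nonexpansive, $\mu_n\|x_n-x'_n\|$ is nonincreasing on $[N,N']$. By (4.16), $\sup_n\|x'_n-p\|\ge cN^\theta$.

Let $U_j$ and $p_j$ be the mapping and fixed point obtained for $N=2^j$, with $j$ large. On the Hilbert sum of the corresponding spaces, which is isometric to $\ell^2$, put
$$\mathcal U\big((x^j)_j\big)=\big(j^{-1}U_j(jx^j)\big)_j .$$
Then $T=2\mathcal U-I$ is nonexpansive and fixes the square-summable vector $(p_j/j)_j$. As for every nonexpansive mapping of a Hilbert space, $I-T$ is demiclosed at $0$. The $j$th component of the orbit from $0$ reaches distance $c2^{j\theta}/j$ from $p_j/j$. Hence the orbit is unbounded. □

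**Remark 4.5.**

(1) If $\alpha_n\ge0$, then $t$ is nondecreasing, so (c) and tameness are automatic. Theorem 3.1 therefore contains [15, Theorem 3.1]. The split variational inequality, minimization and zero problems reduced to (1.1) in [15, Section 4], with positive step size $\lambda$, inherit the larger class of coefficients.

(2) In Corollary 3.2, and in (4.1) with $s<1$, the negative parts of $\alpha_n$ are not summable, and the oscillation is much larger than $1/n$. Convergence in these cases depends on cancellation.

(3) For $7/12<s<3/4$, almost every sequence (4.1) solves all nonexpansive instances in all Hilbert spaces, yet fails for some continuous quasi-nonexpansive mapping of $\mathbb R^4$.

(4) We have not settled $s=7/12$, nor characterized all sequences that solve every nonexpansive instance. The proof of Theorem 4.3(i) uses the assumption that $\beta_n$ is constant.
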